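# Finite sample performance of linear estimation without the Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares retains the Gram matrix of its design, whereas a filter of the LMS type retains one vector. We ask how well any estimator can perform when its memory is too small for the Gram matrix. We assume i.i.d. rows from an arbitrary known bounded distribution, a white Gaussian prior on the $p$ parameters, and Gaussian noise. We prove a finite sample bound of Cramér–Rao type: an estimator that keeps $M$ bits from each batch of $m$ samples improves on an explicit linear filter by a relative amount of at most $C(\rho+m/p)$. Here $\rho$ measures how much of the Gram matrix of a batch can be described with $M$ bits plus the filter's own memory. The constant $C$ depends only on the noise level and the extreme eigenvalues of the design covariance.

For $\pm1$ designs with identity covariance, the filter is normalized LMS. There an improvement of order $\rho$ is also attainable, if the sample size is proportional to $p$ and $\rho$ dominates $m/p$. For these designs we also find the asymptotically exact number of samples for a given $L_\infty$ accuracy and a vanishing outage probability, assuming $\rho\to0$, short batches and a fourth moment bound. The filter's guarantees hold for all sub-Gaussian martingale difference noise independent of the design and the parameter.

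## I. Introduction

### A. Related Work

Linear least squares is a basic tool in channel estimation, system identification and regression. It is often chosen for its simplicity rather than its optimality. Krikheli and Leshem [1] asked how many samples it needs to reach $L_\infty$ error $r$ with probability $1-\varepsilon$, for a bounded random design and sub-Gaussian martingale difference noise. One of their aims was to let a designer quantify the accuracy lost by using a simple method. Other finite sample analyses include [2], [3].

In high dimension least squares is itself expensive, since its recursive form (RLS) maintains a $p\times p$ matrix. The usual substitutes are LMS [4] and normalized LMS (NLMS), whose convergence and step sizes are studied in [5]. LMS is optimal for an $H^\infty$ robustness criterion [6]. Optimal learning curves have also been derived within prescribed families of online or mini-batch updates [7], [8], [9]. These results do not say whether an entirely different use of a small memory could do better.

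Lower bounds for all algorithms with limited memory are known for sparse regression [10] and parity learning [11]. Dagan, Kur and Shamir [12] proved quadratic space bounds for related linear problems. For Gaussian rows and exponentially small noise, Sharan, Sidford and Valiant [13] showed that $p^2/4$ bits force $\Omega(p\log\log(1/r))$ samples for a very small Euclidean error $r$. The strongest result we know of in this direction [14] gives $\Omega(p\log(1/r))$ samples for noiseless Gaussian rows and $O(p^2)$ bits. These regression bounds concern particular designs and do not determine the leading constant. They also do not identify which property of a design makes memory useful.

Our proof uses the van Trees inequality [15] and Louis's formula for the Hessian of a marginal log-likelihood [16]. Bounding the Fisher information of successive messages is the approach of Barnes, Han and Özgür [17] to distributed estimation. Their bounds are effective for messages shorter than the dimension. Our messages are much longer, and the new step is an inequality for that range (Lemma 3.2(b)).

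### B. Contribution

We show that the only substantial way to improve on an LMS-type filter is to remember the Gram matrix. All results assume i.i.d. rows with a known law and a white Gaussian prior. The lower bounds are proved for Gaussian noise, so they apply to the worst case over sub-Gaussian martingale difference noise.

For every bounded design with nonsingular covariance, we bound the possible improvement by the fidelity with which the Gram matrix can be quantized (Theorem 3.1). No independence between the entries of a row is needed.

For $\pm1$ designs with identity covariance we prove three further results.

- The bound has explicit constants at every sample size (Theorem 3.4).
- Its dependence on the fidelity is tight up to constants and $O(p\log p)$ bits, when the sample size is proportional to $p$ and the fidelity dominates $m/p$ (Theorem 3.6).
- For estimators with vanishing fidelity, we determine the $L_\infty$ sample complexity asymptotically, under conditions on the batch length, the outage probability and the fourth moments (Theorems 3.7 and 4.1).

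For Kronecker or polynomial features of fixed degree in $d$ random bits, the memory needed to beat NLMS with order $p$ samples is of order $pd$ (Corollary 5.2). This is the cost of storing the raw inputs.

## II. Problem formulation

We observe
$$x_n=a_n^T\theta+v_n,\qquad n=1,\dots,N,$$
together with the i.i.d. rows $a_n\in\mathbb R^p$, where $p\ge2$. We write $\Sigma=E\,a_na_n^T$, and $R>0$ is the noise level. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural.

**Definition 2.1.**

1. The *error matrix* of an estimator is $\mathcal E(\hat\theta)=E(\hat\theta-\theta)(\hat\theta-\theta)^T$. Its trace is the mean square error (MSE).

2. A *streaming estimator with $M$ bits* updates a state in $\{0,1\}^M$ after each sample. Its output is a function of the final state.

3. An *$(m,M)$-estimator* reads consecutive batches of $m$ samples, the last of which may be shorter. After each batch it writes a word in $\{0,1\}^M$, as a function of that batch and all earlier words. Its output is a function of all the words.

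4. Let $G=\sum_{n=1}^m a_na_n^T$. The *Gram fidelity* of the design is
$$\rho(m,M)=\frac1{mp^2}\,\sup_W E\big\|E[G\mid W]-m\Sigma\big\|_F^2 ,$$
where $W$ ranges over possibly randomized functions of the rows with at most $2^M$ values.

5. The *averaged filter* starts from $\hat\theta_0=0$ and $P_0=I/p$, and sets
$$\hat\theta_n=\hat\theta_{n-1}+\frac{P_{n-1}a_n\,(x_n-a_n^T\hat\theta_{n-1})}{R^2+a_n^TP_{n-1}a_n},\qquad P_n=P_{n-1}-E\,\frac{P_{n-1}a_na_n^TP_{n-1}}{R^2+a_n^TP_{n-1}a_n}.\tag{1}$$

The rules of an estimator are arbitrary measurable maps. They may depend on the time, $N$, $R$, the law of the rows and an independent random seed. Only data-dependent storage is counted. The averaged filter is RLS with its covariance update replaced by the expectation of that update, so the matrices $P_n$ do not depend on the data.

**Remark 2.2.** A streaming estimator with $M$ bits is an $(m,M)$-estimator for every $m$: take its state at the end of each batch as the word. For streaming estimators we may therefore choose $m$ freely in every lower bound.

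**Remark 2.3.** If $\|a_n\|^2\le p$, the total variance of $G$ is at most $mp^2$, so $0\le\rho\le1$. The quantity $mp^2\rho$ is the variance removed by the best $M$-bit vector quantizer of $G$. Moreover, if $G$ is the Gram matrix of at most $m$ rows and $W$ has at most $2^M$ values, then
$$E\big\|E[G\mid W]\big\|_F^2\le mp^2\Big(\rho(m,M)+\|\Sigma\|\frac mp\Big).\tag{2}$$
To see this, separate the mean, use $\|\Sigma\|_F^2\le p\|\Sigma\|$, and complete a short batch with rows independent of $W$.

## III. Main Result

We make the following assumptions.

- **A1:** The rows are i.i.d. and $\|a_n\|^2\le p$ almost surely.
- **A2:** The eigenvalues of $\Sigma$ lie in $[\sigma_{min},\sigma_{max}]$, with $\sigma_{min}>0$.
- **A3:** $\theta\sim N(0,I/p)$, independently of the rows.
- **A4:** The $v_n$ are i.i.d. $N(0,R^2)$, independently of the rows and of $\theta$.

After scaling, A1 covers every i.i.d. design with bounded entries. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $R,\sigma_{min},\sigma_{max}$. We put $M_0=\lceil C_0\,p\log(N+p)\rceil$, where $C_0$ is a sufficiently large constant of this kind.

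**Theorem 3.1 (Main Theorem).** *Assume A1–A4. Let $N,M\ge1$ and $1\le m\le p$, and put*
$$\Gamma=\rho(m,M+M_0)+m/p.$$
*For every $(m,M)$-estimator $\hat\theta$ there is a matrix $\Delta\succeq0$ such that*
$$\mathcal E(\hat\theta)\succeq P_N^{1/2}(I-\Delta)P_N^{1/2},\qquad \operatorname{tr}\Delta\le Cp\,\Gamma .\tag{3}$$
*In particular, $E\|\hat\theta-\theta\|^2\ge(1-C\Gamma)\operatorname{tr}P_N$.*

*The averaged filter has error matrix $P_N$. A streaming implementation of it with $M_0$ bits has error matrix at most $(1+C(N+p)^{-2})P_N$.*

### A. Discussion

When $\Gamma$ is small, the deterministic recursion (1) gives the optimal error over all $(m,M)$-estimators, including nonlinear ones with unlimited computation. By (3) this holds for all but a small fraction of the individual coordinates, as well as for their sum. The memory enters only through a quantization problem for the design, which involves neither $\theta$ nor the noise.

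For example, take independent $\pm1$ entries and let $p\to\infty$. Regularized least squares reaches MSE $q$ when
$$N/p\to R^2(1/q-1)+1-q,$$
by the formula for the linear MMSE receiver in [18]. We show below that the best streaming estimator with $o(p^2)$ bits reaches it when
$$N/p\to R^2(1/q-1)+\log(1/q).$$
For $R^2=q=10^{-4}$, these are about $2p$ and $10.2p$ samples.

### B. Proof Outline

We follow the Bayesian Fisher information of the words. Each word adds a vector $h$ to the score. This vector is a conditional expectation of the score $g$ of the whole batch. The classical Cramér–Rao argument uses only that conditioning reduces the norm.

We use one more fact. The likelihood of a word is a mixture of Gaussian likelihoods. Its negative log-Hessian is therefore at most $R^{-2}$ times the conditional expectation of the Gram matrix, and (2) controls that expectation. An integration by parts in $\theta$, with the data held fixed, then lets us replace $g$ by a shorter vector. With the right choice of that vector, the information grows no faster than recursion (1) allows.

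### C. Proof of the main theorem

Fix the seed. Let $U$ be the list of words written before a given batch, and let $\pi(u,\theta)$ be the joint density of $(U,\theta)$. Put
$$s=\nabla_\theta\log\pi(U,\theta),\qquad \Phi=E\,ss^T .$$
Before the first batch, $s=-p\theta$ and $\Phi=pI$. Let $A$, $v$ and $G=A^TA$ be the design matrix, noise vector and Gram matrix of the batch, and let $W$ be its word. Put
$$g=A^Tv/R^2,\qquad h=E[g\mid U,W,\theta].$$
Note that $A$, $v$ and $(U,\theta)$ are independent. We need two lemmas.

**Lemma 3.2.** *Assume A1–A4 and consider an $(m,M)$-estimator.*

*(a) After the batch the score is $s+h$, and its second moment is $\Phi'=\Phi+E\,hh^T\preceq\Phi+R^{-2}EG$. Every function $\hat\theta$ of $U$ satisfies $\mathcal E(\hat\theta)\succeq\Phi^{-1}$.*

*(b) Let $P\succ0$ and $\lambda>0$ be deterministic, and let $K=K(A)$ satisfy $0\preceq K\preceq\lambda G$. Put $y=g-KP(s+g)$. Then*
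$$E\,h^TPh\le E\,y^TPy+\frac{2\lambda\|P\|^2}{R^2}\,mp^2\Big(\rho(m,M)+\sigma_{max}\frac mp\Big).\tag{4}$$

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Assume A1–A4 and put $\nu=N+p$.*

*(a) We have $\frac c{p+n}I\preceq P_n\preceq\frac C{p+n}I$ and $\mathcal E(\hat\theta_n)=P_n$.*

*(b) Suppose the batch consists of samples $n+1,\dots,n'$, with $n'-n\le m\le p$. Put $P=P_n$ and $K=A^T(R^2I+APA^T)^{-1}A$. Then*
$$P_{n'}\preceq P-P(EK)P+\frac{Cm^2}{(p+n)^3}I .$$

*(c) A streaming estimator with $M_0$ bits computes vectors $\tilde\theta_n$, $n\le N$, with $\mathcal E(\tilde\theta_n)\preceq(1+C\nu^{-2})P_n$. With probability at least $1-Ce^{-\nu}$, it satisfies $\max_n\|\tilde\theta_n-\hat\theta_n\|\le\nu^{-5}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.1.* The claims about the filter are contained in Lemma 3.3.

For the lower bound, append the current $\tilde\theta_n$ to each word. This gives an $(m,M+M_0)$-estimator whose words still determine $\hat\theta$, and we apply Lemma 3.2 to it.

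Consider the batch that follows sample $n$. Take $P$ and $K$ from Lemma 3.3(b), and put
$$\Psi=P^{1/2}\Phi P^{1/2}-I,\qquad J=P^{1/2}KP^{1/2}.$$
Then $0\preceq J\preceq I$, $\operatorname{rank}J\le m$ and $K\preceq G/R^2$. Since $\tilde\theta_n$ is a function of $U$, Lemmas 3.2(a) and 3.3(c) give $\Phi^{-1}\preceq(1+C\nu^{-2})P$. Hence
$$\Psi\succeq-C\nu^{-2}I.\tag{5}$$
The same argument gives (5) after the last batch.

Write $S=R^2I+APA^T$. The vector $y$ of Lemma 3.2(b) equals $A^TS^{-1}(v-APs)$. By independence,
$$E[yy^T\mid A]=A^TS^{-1}\big(R^2I+AP\Phi PA^T\big)S^{-1}A=K+KP^{1/2}\Psi P^{1/2}K .$$
Thus (4) and Lemma 3.3(a) give
$$E\,h^TPh\le E\operatorname{tr}J+E\operatorname{tr}(J^2\Psi)+\frac{Cmp^2\Gamma}{(p+n)^2}.\tag{6}$$

Let primes denote values after the batch. Iterating Lemma 3.2(a) gives $\operatorname{tr}\Phi\le Cp(p+n)$. So Lemma 3.3(b) gives
$$\operatorname{tr}(P'\Phi)\le p+\operatorname{tr}\Psi-E\operatorname{tr}\big(J(I+\Psi)\big)+\frac{Cm^2p}{(p+n)^2}.\tag{7}$$

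We have $p+\operatorname{tr}\Psi'=\operatorname{tr}(P'\Phi)+E\,h^TP'h$ and $P'\preceq P$. Adding (6) and (7), and using $m\le p\Gamma$, we get
$$\operatorname{tr}\Psi'\le\operatorname{tr}\Psi-E\operatorname{tr}\big((J-J^2)\Psi\big)+\frac{Cmp^2\Gamma}{(p+n)^2}.$$
The matrix $J-J^2$ is positive semidefinite with trace at most $m$. By (5), the middle term contributes at most $Cm\nu^{-2}$.

Initially $\Psi=0$, and $\sum_{b\ge0}m(p+bm)^{-2}\le2/p$. Summing over the batches gives $\operatorname{tr}\Psi\le Cp\Gamma$ at time $N$. Let $\Delta$ be the positive part of this final $\Psi$. By (5), $\operatorname{tr}\Delta\le Cp\Gamma$. Also
$$\mathcal E(\hat\theta)\succeq\Phi^{-1}=P_N^{1/2}(I+\Psi)^{-1}P_N^{1/2}\succeq P_N^{1/2}(I-\Delta)P_N^{1/2}.$$
Averaging over the seed proves (3). The MSE bound follows because $p\|P_N\|\le C\operatorname{tr}P_N$. ∎

### D. Explicit bounds for white BPSK designs

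In the rest of this section we add one assumption.

- **A5:** All entries of $a_n$ are $\pm1$, and $\Sigma=I$.

The entries may still be strongly dependent. Under A5 we have $P_n=q_nI/p$, and (1) is the NLMS filter
$$\hat\theta_n=\hat\theta_{n-1}+\mu_na_n(x_n-a_n^T\hat\theta_{n-1}),\qquad \mu_n=\frac{q_{n-1}}{p(R^2+q_{n-1})},\qquad q_n=(1-\mu_n)q_{n-1},\tag{8}$$
with $q_0=1$. Its MSE is $q_n$. Define
$$T(q)=R^2\Big(\frac1q-1\Big)+\log\frac1q,\qquad 0<q\le1 .$$

**Theorem 3.4.** *Assume A1–A5. Then $T(q_N)\ge N/p$, so NLMS reaches MSE $q$ with $\lceil pT(q)\rceil$ samples. Conversely, suppose that $\gamma=2\rho(m,M)+4m/p\le1$. Every $(m,M)$-estimator with MSE at most $q$ satisfies*
$$N\ge p\Big[T(q)-\gamma\log\frac1q-\log\Big(1+\frac\gamma{R^2}\Big)\Big]-m .\tag{9}$$

*Proof.* The function $T$ is convex and $T'(q)=-(R^2+q)/q^2$. So (8) gives $T(q_n)\ge T(q_{n-1})+1/p$, which proves the first claim.

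For the converse, fix a seed for which the MSE is at most $q$. Complete the last batch with samples that the estimator ignores. Put $\varphi=\operatorname{tr}\Phi/p^2$, which starts at $1$, and put $\delta=(m-1)/p$. Expanding the powers of $G$ gives $EG^2=mp(1+\delta)I$ and
$$E\operatorname{tr}G^3=mp^3+3m(m-1)p^2+m(m-1)(m-2)p\le mp^3(1+4\delta).$$

Apply Lemma 3.2(b) with $P=I$ and $K=\beta G/p$, where $\beta=1/(1+R^2\varphi)$. Then $y=(I-K)g-Ks$, and
$$\frac{E\|y\|^2}{mp}\le\frac{1-2\beta(1+\delta)+\beta^2(1+4\delta)}{R^2}+\beta^2\varphi(1+\delta)=\beta\varphi+\frac{\delta\beta(3\beta-1)}{R^2}.$$
Since $3\beta-1\le2$, inequality (4) yields
$$\varphi'-\varphi\le\frac mp\,f(\varphi),\qquad f(u)=\frac{u+\gamma/R^2}{1+R^2u}.$$
The function $f$ is nondecreasing because $\gamma\le1$. Hence $\int_\varphi^{\varphi'}du/f(u)\le m/p$. Also $1/f(u)=R^2+(1-\gamma)/(u+\gamma/R^2)$. Summing over the batches shows that the final value of $\varphi$ satisfies
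$$R^2(\varphi-1)+(1-\gamma)\log\varphi-\log(1+\gamma/R^2)\le\frac{N+m}p .\tag{10}$$
Finally, $q\ge\operatorname{tr}\Phi^{-1}\ge1/\varphi$, which gives (9). ∎

The term $pR^2(1/q-1)$ in $pT(q)$ is the van Trees bound. The term $p\log(1/q)$ is what an estimator must pay in addition when $\gamma$ is small.

**Remark 3.5.** Let the noise be i.i.d. from a finite Gaussian mixture with density $\phi$, Fisher information $\mathcal I$ and smallest component variance $\varsigma^2$. Take $g=-A^T(\log\phi)'(v)$. Then $E[gg^T\mid A]=\mathcal IG$ and $(\log\phi)''\ge-\varsigma^{-2}$, so Appendix A gives (4) with $\varsigma^2$ in place of $R^2$. Consequently (9) holds with $R^2=1/\mathcal I$ and with $\gamma$ replaced by $\gamma/(\mathcal I\varsigma^2)$, provided the latter is at most $1$. We do not claim that this bound is tight.

### E. The dependence on the Gram fidelity is tight

**Theorem 3.6.** *Assume A1–A5 and $p\le N\le tp$. There are constants $c,C,C_1>0$, depending only on $R$ and $t$, such that the following hold whenever $\rho=\rho(m,M)\ge C_1m/p$.*

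*(a) Every $(m,M)$-estimator has MSE at least $(1-C\rho)q_N$.*

*(b) Some $(m,M+M_0)$-estimator has MSE at most $(1-c\rho)q_N$.*

*Proof.* See Appendix C. ∎

### F. Bounds on $N(r,\varepsilon)$

We now turn to the criterion of [1],
$$P\big(\|\hat\theta-\theta\|_\infty>r\big)\le\varepsilon .\tag{11}$$
The $L_\infty$ error is decided by a few exceptional coordinates, so a sharp bound does not follow from the MSE.

**Theorem 3.7.** *Assume A1–A5, and fix $R$ and $\bar q<1$. Let $p\to\infty$ and $\varepsilon\to0$. Put*
$$L=\log\frac p\varepsilon,\qquad q=\frac{pr^2}{2L}.$$
*Suppose that $q\le\bar q$, $mL/p\to0$ and $\rho(m,M)\to0$. Then every $(m,M)$-estimator satisfying (11) has $N\ge(1-o(1))\,pT(q)$.*

*Proof.* We may assume $N\le pT(q)$. Fix a seed for which (11) holds and complete the last batch, so that there are $B=\lceil N/m\rceil$ full batches. Let $U,\pi,s,\Phi,\varphi$ refer to the end of the last batch. For the coordinate vectors $e_i$, define
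$$\ell_i^\pm=\log\frac{\pi(U,\theta\pm re_i)}{\pi(U,\theta)},\qquad \ell_i=\min(\ell_i^+,\ell_i^-).$$
We bound $X=-\frac1p\sum_iE\ell_i$ from both sides.

*Lower bound on $X$.* For fixed $U$, consider the cube $\hat\theta+[-r,r]^p$. Translate its half $\{\pm(\theta_i-\hat\theta_i)>0\}$ by $\pm re_i$. The $2p$ translates are disjoint and lie outside the cube. If $\mathcal S$ is the event that $\theta$ lies in the cube, it follows that
$$\varepsilon\ge\sum_iE\big[1_{\mathcal S}\,e^{\ell_i}\big].$$
Since $\ell_i\le e^{\ell_i^+}$ and $Ee^{\ell_i^+}=1$, we have $E[1_{\mathcal S}\ell_i]\ge E\ell_i-1$. Jensen's inequality now gives
$$X\ge P(\mathcal S)\log\frac{pP(\mathcal S)}\varepsilon-1=(1-o(1))L.\tag{12}$$

*Upper bound on $X$.* Put $\tau^2=mr^2/R^2=2Lqm/(pR^2)$, which tends to $0$. Consider one batch, and let $\mathcal F$ be generated by $\theta$ and the words up to and including that batch. Each column of $A$ has squared norm $m$, so $rg_i\sim N(0,\tau^2)$. With $Z=r(g_i-h_i)$, the batch contributes to $\ell_i^\pm$ the term
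$$\log E\big[e^{\pm rg_i-\tau^2/2}\mid\mathcal F\big]=\pm rh_i-\frac{\tau^2}2+\log E\big[e^{\pm Z}\mid\mathcal F\big].$$

Let $V_k=E[|Z|^k\mid\mathcal F]$. By Jensen's inequality and $e^z\ge1+z+z^2/2+z^3/6$,
$$E[e^{\pm Z}\mid\mathcal F]\ge1+(V_2/2-V_3/6)_+ .$$
For both signs, the logarithm is therefore at least $V_2/2-V_3/6-V_2^2/8$. Moreover,
$$EV_2=\tau^2-r^2Eh_i^2,\qquad EV_3\le8E|rg_i|^3\le13\tau^3,\qquad EV_2^2\le3\tau^4 .$$

The prior contributes $\mp rp\theta_i-pr^2/2$ to $\ell_i^\pm$. The signed terms from the prior and the batches add up to $\pm rs_i$. Hence, for $\tau\le1$,
$$-E\ell_i\le r\sqrt{\Phi_{ii}}+\frac{r^2}2\Phi_{ii}+3B\tau^3 .$$
Since $qT(q)\le R^2+1$, we have $B\tau^2\le2Lq(T(q)+1)/R^2\le CL$. Averaging over $i$ gives
$$X\le\sqrt{2Lq\varphi}+Lq\varphi+o(L).$$

Comparison with (12) shows that $\varphi\ge(1-o(1))/q$. Substitute this in (10). Since $\gamma\to0$ and $q\le\bar q<1$, we obtain $N\ge(1-o(1))pT(q)$. ∎

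## IV. Martingale difference noise sequences

We now replace A4 by the noise model of [1].

- **A6:** The noise sequence is independent of the rows and of $\theta$. For all real $\lambda$, it satisfies $E[e^{\lambda v_n}\mid v_1,\dots,v_{n-1}]\le e^{\lambda^2R^2/2}$.

This condition makes $v_n$ a martingale difference with conditional variance at most $R^2$. Since A4 implies A6, the lower bounds above apply to any estimator that must work throughout this class. The filter attains them throughout the class.

**Theorem 4.1.** *Assume A1–A3 and A6.*

*(a) The averaged filter satisfies $\mathcal E(\hat\theta_n)\preceq P_n$, and Lemma 3.3(c) remains valid.*

*(b) Assume also A5, and let $\kappa=\sup_{\|u\|=1}E(a_n^Tu)^4$. For all $r,\eta>0$,*
$$P\big(\|\hat\theta_N-\theta\|_\infty>r\big)\le2p\exp\Big(-\frac{e^{-\eta}pr^2}{2q_N}\Big)+p\exp\Big(-\frac{\eta^2p}{8\kappa\log(1+R^{-2})}\Big).\tag{13}$$

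*(c) Assume A5, fix $R$ and $\bar q<1$, and define $L$ and $q$ as in Theorem 3.7. If $q\le\bar q$ and $\kappa L/p\to0$, then NLMS with $M_0$ bits satisfies (11) with $N=(1+o(1))\,pT(q)$.*

*Proof.* Part (a) is proved together with Lemma 3.3 in Appendix B.

For (b), fix $i$. Define $w_N=e_i$ and $w_{n-1}=(I-\mu_na_na_n^T)w_n$. Then $w_n$ is nonzero and depends only on $a_{n+1},\dots,a_N$. Unrolling (8) gives
$$(\theta-\hat\theta_N)_i=w_0^T\theta-\sum_n\mu_n(a_n^Tw_n)v_n .$$
Put
$$Q_n=\frac{q_n}p\|w_n\|^2+R^2\sum_{j>n}\mu_j^2(a_j^Tw_j)^2 .$$
Given the rows, the $i$th error is sub-Gaussian with variance proxy $Q_0$. Also $Q_N=q_N/p$, so it remains to bound $Q_0/Q_N$.

Substituting (8) gives
$$Q_{n-1}-Q_n=\frac{\mu_nq_{n-1}}p\big(\|w_n\|^2-(a_n^Tw_n)^2\big).$$
Thus $Q_{n-1}/Q_n=1+\omega_n(1-\zeta_n)$, where $\zeta_n=(a_n^Tw_n)^2/\|w_n\|^2$. The coefficient $\omega_n$ depends only on later rows, and $0\le\omega_n\le\mu_nq_{n-1}/q_n\le2\mu_n$.

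Given the later rows, $\zeta_n$ is nonnegative with mean $1$ and second moment at most $\kappa$. Hence the conditional expectation of $e^{u(1-\zeta_n)}$ is at most $e^{\kappa u^2/2}$ for $u\ge0$. Iterating gives, for $\lambda\ge0$,
$$E(Q_0/Q_N)^\lambda\le\exp\Big(2\kappa\lambda^2\sum_n\mu_n^2\Big).$$
Furthermore,
$$\sum_n\mu_n^2=\sum_n\frac{q_{n-1}-q_n}{p(R^2+q_{n-1})}\le\frac{\log(1+R^{-2})}p .$$
Chernoff's bound for the event $Q_0>e^\eta Q_N$, the sub-Gaussian tail bound and a union bound over $i$ prove (13).

For (c), choose $\eta\to0$ so slowly that $\eta L\to\infty$ and $\eta^2p/(\kappa L)\to\infty$. Take $N=\lceil pT(e^{-2\eta}q)\rceil=(1+o(1))pT(q)$. Then $q_N\le e^{-2\eta}q$, and both terms of (13) are $o(\varepsilon)$. Since $r^2\ge q_N/p\ge c/\nu$, this remains true with $r-\nu^{-5}$ in place of $r$. The exceptional probability in Lemma 3.3(c) is also $o(\varepsilon)$, because $L=o(p)$. ∎

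Suppose the hypotheses of Theorems 3.7 and 4.1(c) both hold and the memory is large enough to run NLMS. Then the number of samples needed for (11), in the worst case over A6, is
$$N(r,\varepsilon)=(1+o(1))\left[\frac{2R^2}{r^2}\log\frac p\varepsilon-pR^2+p\log\frac{2\log(p/\varepsilon)}{pr^2}\right].\tag{14}$$
The last term is of leading order when $N$ is proportional to $p$.

## V. Examples

We now bound the Gram fidelity for rows that are features of independent symbols. Let $d_H$ denote Hamming distance. We use Marton's inequality [19]: if $\mu$ is a product law on $n$ coordinates, then any law $\mu'$ can be coupled with $\mu$ so that $E\,d_H\le\sqrt{nD(\mu'\|\mu)/2}$, where $D$ is relative entropy.

**Theorem 5.1.** *Assume A1–A2 and $a_n=\psi(z_n)$, where the $z_n$ are i.i.d. strings of $d$ independent symbols from a finite alphabet. Suppose that $\|\psi(z)-\psi(z')\|^2\le\Lambda p\,d_H(z,z')/d$ for all $z,z'$. Then*
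$$\rho(m,M)\le2\sigma_{max}\frac mp+3\Lambda\sqrt{\frac M{md}} .$$

*Proof.* Let $Z$ collect the $md$ symbols of a batch. Its mutual information with $W$ is at most $M\log2$. Apply Marton's inequality to each conditional law of $Z$ given $W$, and average. We obtain a copy $Z'$ of $Z$ that is independent of $W$ and satisfies $E\,d_H(Z,Z')\le\sqrt{mdM(\log2)/2}$.

Let $a_n'$ and $G'$ be built from $Z'$. Then $E[G\mid W]-m\Sigma=E[G-G'\mid W]$, so it suffices to bound $E\|G-G'\|_F^2$. Put $D_n=a_na_n^T-a_n'a_n'^T$. For $n\ne j$, dropping the negative terms gives
$$E\langle D_n,D_j\rangle_F\le E(a_n^Ta_j)^2+E(a_n'^Ta_j')^2=2\|\Sigma\|_F^2\le2\sigma_{max}p .$$
Also $\|D_n\|_F^2\le4p\|a_n-a_n'\|^2$. Therefore
$$E\|G-G'\|_F^2\le2\sigma_{max}m^2p+\frac{4\Lambda p^2}d\,E\,d_H(Z,Z').$$
Dividing by $mp^2$ finishes the proof. ∎

Consider two families built from $d$ independent uniform signs, with $k$ fixed.

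- *Kronecker pilots:* the row is the tensor product of $k$ sign vectors of length $d/k$, so $p=(d/k)^k$.
- *Polynomial features:* the row lists all products of $k$ distinct signs, so $p=\binom dk$.

For $k=1$, both are the i.i.d. BPSK design. Both satisfy A5. Each sign appears in a fraction $k/d$ of the entries, so we may take $\Lambda=4k$. Bonami's lemma [20, Ch. 9] states that $Ef^4\le9^k(Ef^2)^2$ for a polynomial $f$ of degree at most $k$ in uniform signs. Hence $\kappa\le9^k$.

**Corollary 5.2.** *Take either family, assume A3–A4, fix $k$, $R$, $t\ge1$ and $\bar q<1$, and let $p\to\infty$.*

1. *For $p\le N\le tp$, every streaming estimator with $o(pd)$ bits has MSE at least $(1-o(1))q_N$.*
2. *For $p\le N\le tp$, some streaming estimator with $O(pd)$ bits has MSE at most $(1-c)q_N$, where $c=c(R,t)>0$.*
3. *Let $\varepsilon\to0$ and $pr^2/(2L)\le\bar q$. Then (14) is the sample complexity of streaming estimators whose memory suffices to run NLMS and is $o(pd/L)$.*

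*Proof.* For part 1, take $m=\lceil p(M/(pd))^{1/3}\rceil$. Theorem 5.1 gives $\gamma\to0$, and Theorem 3.4 applies.

For part 2, note that $\rho(1,d)=1-1/p$ and apply Theorem 3.6(b). The estimator in Appendix C stores at most $Nd+M_0=O(pd)$ bits in total.

For part 3, the hypotheses imply $L=o(p)$. Take $m=\lceil(p/L)\sqrt{ML/(pd)}\rceil$. Then $mL/p\to0$, and $\rho(m,M)\to0$ by Theorem 5.1. Apply Theorems 3.7 and 4.1. ∎

All these designs have the same covariance and the same NLMS learning curve. Yet the memory needed to beat that curve is of order $p^{1+1/k}$, which differs for each $k$.

## VI. Concluding remarks

For bounded i.i.d. designs with a Gaussian prior and Gaussian noise, an estimator can improve appreciably on the averaged filter only if its memory can describe an appreciable part of the Gram matrix. For white BPSK designs this criterion is tight in the batch model, in the range of Theorem 3.6. Under the hypotheses stated before (14), it also gives the exact asymptotic $L_\infty$ sample complexity.

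Several questions remain open. Theorem 3.6(b) quantizes a whole batch at once, so a general design may need more memory when samples arrive one at a time. We have proved the matching streaming statement only for the families of Section V. The $L_\infty$ result has not been extended to general $\Sigma$. Finally, the Toeplitz training matrix of [1] has dependent rows and is not covered. Its Gram matrix is determined by $N$ bits, which is consistent with the existence of fast RLS algorithms for it [21].

## Appendix A

We prove Lemma 3.2.

Write $W=F(U,A,x)$, where $x$ is the output vector of the batch. Let $\phi$ be the joint density of its noise. Then
$$f(w\mid u,\theta)=E_A\int1\{F(u,A,x)=w\}\,\phi(x-A\theta)\,dx$$
is the conditional probability of the word $w$. For each $(u,w)$, this function of $\theta$ is either identically zero or positive and smooth. We discard pairs of the first kind. Since $A$ is bounded and $\phi$ is Gaussian, we may differentiate under the integral.

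We have $\nabla_\theta\log\phi(x-A\theta)=g$ and $\nabla_\theta g=-G/R^2$. Put $\bar G=E[G\mid U,W,\theta]$. Differentiating $\log f$ twice gives
$$\nabla_\theta\log f=h,\qquad \nabla_\theta h=\operatorname{Cov}(g\mid U,W,\theta)-\bar G/R^2\ \succeq\ -\bar G/R^2 .\tag{15}$$
In particular $h$, $\nabla_\theta h$ and, by induction, $s$ have finite moments of all orders.

*Part (a).* The new joint density is $\pi f$, so the new score is $s+h$. Since $E[h\mid U,\theta]=0$, we get $\Phi'=\Phi+E\,hh^T$. By Jensen's inequality, $E\,hh^T\preceq E\,gg^T=R^{-2}EG$. Integration by parts gives $E[(\hat\theta(U)-\theta)s^T]=I$. The matrix Cauchy–Schwarz inequality then gives $\mathcal E(\hat\theta)\succeq\Phi^{-1}$.

*Part (b).* Put $B=PKP$, which is bounded and positive semidefinite. Fix $(u,A,x)$. This also fixes $w$ and $B$. The smooth vector field
$$\theta\mapsto\pi(u,\theta)\,\phi(x-A\theta)\,B\,h(u,w,\theta)$$
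has divergence $\pi\phi\,[(s+g)^TBh+\operatorname{tr}(B\nabla_\theta h)]$. By the moment bounds and Fubini's theorem, the field and its divergence are integrable in $\theta$ for almost every $(u,A,x)$. The divergence therefore integrates to zero. Using (15) and $B\succeq0$, we obtain
$$E\,h^TB(s+g)=-E\operatorname{tr}(B\nabla_\theta h)\le R^{-2}E\operatorname{tr}(B\bar G).\tag{16}$$

Since $K\preceq\lambda G$ and $\bar G\succeq0$,
$$E\operatorname{tr}(B\bar G)\le\lambda E\operatorname{tr}(PGP\bar G)=\lambda E\operatorname{tr}(P\bar GP\bar G)\le\lambda\|P\|^2E\|\bar G\|_F^2 .\tag{17}$$
Given $(U,\theta)$, the rows of the batch have their original law, and $W$ is a randomized function of them with at most $2^M$ values. So (2) bounds $E\|\bar G\|_F^2$.

Finally, $h$ is a conditional expectation of $g$, and $Pg=Py+B(s+g)$. Hence
$$E\,h^TPh=E\,h^TPg\le\tfrac12E\,h^TPh+\tfrac12E\,y^TPy+E\,h^TB(s+g).$$
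Combining this with (16), (17) and (2) proves (4). ∎

## Appendix B

We prove Lemma 3.3 and Theorem 4.1(a). Only A6 is assumed about the noise.

*Part (a).* Recursion (1) can be written as $P_{n+1}=E(P_n^{-1}+aa^T/R^2)^{-1}$, where $a$ is a generic row. Operator convexity of the inverse gives
$$P_{n+1}^{-1}\preceq P_n^{-1}+\Sigma/R^2,\tag{18}$$
which proves the lower bound on $P_n$.

Since $P_n\preceq I/p$, we have $a^TP_na\le1$. Hence $P_{n+1}\preceq P_n-c_1P_n^2$ with $c_1=\sigma_{min}/(1+R^2)$. The inequality $z-c_1z^2\le(z^{-1}+c_1)^{-1}$ then gives $\|P_n\|\le(p+c_1n)^{-1}$.

Put $k_n=P_{n-1}a_n/(R^2+a_n^TP_{n-1}a_n)$ and $F_n=I-k_na_n^T$. The error $\xi_n=\theta-\hat\theta_n$ satisfies $\xi_n=F_n\xi_{n-1}-k_nv_n$, and $a_n$ is independent of $\xi_{n-1}$. By induction,
$$E\,\xi_n\xi_n^T\preceq E\big[F_nP_{n-1}F_n^T+R^2k_nk_n^T\big]=P_n,$$
with equality under A4.

*Part (b).* It suffices to treat $n'-n=m$. Put $\lambda=\|P\|\le1/p$ and $H=E[aa^T/(R^2+a^TPa)]$. Split $S=R^2I+APA^T$ into its diagonal part $D$ and its off-diagonal part $O$. Then
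$$S^{-1}=D^{-1}-D^{-1}OD^{-1}+D^{-1}OS^{-1}OD^{-1}.$$
Multiply by $A^T$ on the left and by $A$ on the right, and take expectations. The first term gives $mH$. The second gives $-m(m-1)HPH\preceq0$.

For the third term, fix a unit vector $u$ and put $b_i=\sum_{j\ne i}a_ja_j^Tu/D_{jj}$. This vector is independent of $a_i$, and $E\|b_i\|^2\le C(mp+m^2)\le Cmp$. The quadratic form of the third term at $u$ is at most
$$R^{-2}\sum_iE(a_i^TPb_i)^2\le Cm^2p\lambda^2\le Cm^2\lambda .$$
Thus $P(EK)P\preceq mPHP+Cm^2\lambda^3I$.

For $n\le j<n'$, we have $P_j\preceq P$ and $\|P_j-P\|\le Cm\lambda^2$. Therefore
$$P_j-P_{j+1}\succeq P_jHP_j\succeq PHP-Cm\lambda^3I .$$
Sum over $j$, combine with the previous bound, and use $\lambda\le C/(p+n)$.

*Part (c).* The map $F_n$ does not increase the norm $\|P_{n-1}^{-1/2}\,\cdot\,\|$. By (18) and part (a), $P_n^{-1}\preceq(1+C/(p+n))P_{n-1}^{-1}$. Hence every product $F_n\cdots F_j$ with $n\le N$ has norm at most $\nu^C$.

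Let $\Omega$ be the event that all $|v_n|\le R\nu$ and all $|\theta_i|\le\nu$. It has probability at least $1-Ce^{-\nu}$. On $\Omega$, every $\|\hat\theta_n\|$ is at most $\nu^C$.

Run (1), and after each step round every coordinate to a multiple of $\nu^{-C'}$ and clip it at $\pm\nu^{C'}$. This uses $O(p\log\nu)$ bits. If $C'$ is large enough, then on $\Omega$ no clipping occurs and the accumulated rounding error is at most $\nu^{-5}$. By Cauchy–Schwarz, the complement of $\Omega$ contributes at most $C\nu^Ce^{-\nu/2}\le C\nu^{-5}$ to the MSE. Thus
$$\mathcal E(\tilde\theta_n)\preceq P_n+C\nu^{-5}I\preceq(1+C\nu^{-2})P_n .$$
We choose $C_0$ so that $M_0$ bits hold two vectors at this precision. ∎

## Appendix C

We prove Theorem 3.6. Constants here depend on $R$ and $t$. Take $C_1\ge4$, so that $m\le p/4$ and $\gamma\le3\rho$. From (8), $q_N\ge(1-1/p)^N\ge4^{-t}$. Also $c/p\le\mu_n\le1/(p(1+R^2))$ for $n\le N$.

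*Part (a).* If $\gamma>1/2$, the claim is trivial for $C\ge6$. Otherwise, suppose that the MSE is $q<q_N$. Theorem 3.4 gives
$$\log\frac{q_N}q\le T(q)-T(q_N)\le\gamma\log\frac{q_N}q+\gamma\log\frac1{q_N}+\frac\gamma{R^2}+\frac mp .$$
Hence $\log(q_N/q)\le C\rho$.

*Part (b).* Put $N_1=m\lfloor N/(2m)\rfloor\in[N/4,N/2]$ and $N_2=N-N_1$. Choose a quantizer of the rows of a batch that has fidelity $\rho'\ge\rho/2$. Apply it independently to each batch $b$ among the first $N_1$ samples, obtaining words $W_b$. The matrices $X_b=E[G_b\mid W_b]-mI$ are independent and centered, and $E\|X_b\|_F^2=mp^2\rho'$. Put
$$X=\sum_bX_b,\qquad \bar\theta=\frac1{N_2}\sum_{n>N_1}a_nx_n,\qquad \chi=X\bar\theta .$$
The estimator runs NLMS on all samples and outputs $\hat\theta_N-\lambda\chi$ for a scalar $\lambda$. Its error is $\xi_N+\lambda\chi$.

*Size of the correction.* The vector $\bar\theta$ is independent of $X$, and
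$$E\,\bar\theta\bar\theta^T=\frac1{N_2}\Big(\frac{p+N_2-1}p+R^2\Big)I\preceq\frac CpI .$$
Therefore
$$E\|\chi\|^2\le Cp^2\rho'.\tag{19}$$

*Correlation with the error.* Only noise samples with $n>N_1$ appear in both $\xi_N$ and $\bar\theta$. Their coefficients are independent of $X$, and $EX=0$, so they contribute nothing to $E\,\xi_N^T\chi$. With $F_n=I-\mu_na_na_n^T$ and $\Pi=F_N\cdots F_1$, we are left with
$$E\,\xi_N^T\chi=\frac1{pN_2}\sum_b\sum_{n>N_1}E\operatorname{tr}\big(\Pi^TX_ba_na_n^T\big).\tag{20}$$

Let $\Pi_b$ be the part of $\Pi$ belonging to batch $b$. In the $(b,n)$ term of (20), average over all rows outside batch $b$. Each factor $F_j$ with $j\ne n$ becomes the scalar $1-\mu_j$. The term is then a scalar in $[q_N,1]$ times $E\langle\Pi_b,\mathcal L_nX_b\rangle_F$, where
$$\mathcal L_nY=Y-\mu_nE\big[(a^TYa)\,aa^T\big].$$
We have $0\le E(a^TYa)^2\le p\|Y\|_F^2$. So $\mathcal L_n$ is self-adjoint on symmetric matrices, with spectrum in $[R^2/(1+R^2),\,1]$.

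Let $\bar\mu$ be the first step size of batch $b$. We claim that
$$\Pi_b-E\Pi_b=-\bar\mu\,(G_b-mI)+Z_b,\qquad E\|Z_b\|_F^2\le2m^2/p.\tag{21}$$
To see this, write $F_j=(1-\mu_j)I-\mu_jY_j$ with $Y_j=a_ja_j^T-I$. Then $EY_j=0$ and $EY_j^2=(p-1)I$. Expand $\Pi_b$ in products of the $Y_j$. Terms with different index sets are orthogonal.

A term of degree $k$ has mean square norm at most $p^{1-k}$. The terms of degree at least two therefore contribute at most $p\sum_{k\ge2}(m/p)^k/k!\le m^2/p$. Each coefficient of degree one is $-\mu_j\prod_{i\ne j}(1-\mu_i)$, which is within $2m/p^2$ of $-\bar\mu$. These differences contribute at most $4m^3/p^2\le m^2/p$. This proves (21).

Now use $EX_b=0$ and $E[G_b-mI\mid W_b]=X_b$. By (21),
$$E\langle\Pi_b,\mathcal L_nX_b\rangle_F=-\bar\mu\,E\langle X_b,\mathcal L_nX_b\rangle_F+E\langle Z_b,\mathcal L_nX_b\rangle_F\le-c\,mp\rho'+mp\sqrt{2\rho' m/p}.$$
For $C_1$ large enough, the right side is at most $-\frac c2mp\rho'$. There are $N_1/m\ge p/(4m)$ batches, so (20) gives
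$$E\,\xi_N^T\chi\le-c\,p\rho'.\tag{22}$$

*Conclusion.* By (19) and (22), the MSE is at most $q_N-2c\lambda p\rho'+C\lambda^2p^2\rho'$. With $\lambda=c/(Cp)$, this is at most $(1-c'\rho)q_N$ for a constant $c'>0$.

Besides the words $W_b$, the estimator stores the NLMS vector and the running sum defining $\bar\theta$. Keep both at the precision of Appendix B, using $M_0$ bits. Since $\|X\|\le Np$, this changes the MSE by at most $C\nu^{-2}$. That change is absorbed by the gain, because $\rho\ge C_1/p$ and $C_1$ is large. ∎
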